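# A short derivation of the convex hull of a polynomial partitioning set through slices and corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factorable relaxations become tighter when bounds on a product are used along with bounds on its factors. Over a box with positive bounds, Nguyen, Richard and Tawarmalani found closed-form convex hulls for the covering set $x_1^{b_1}x_2^{b_2}\ge x_3$, the packing set $x_1x_2^{b_2}\le x_3$, and the partitioning set $x_1x_2^{b_2}=x_3$, where $b_1,b_2\ge1$. They treat the first two sets separately, each through a long case analysis of a lifting function. In this paper, we recover their descriptions with one short argument. Up to the sign and order of the variables, both sets are truncated hypographs of a monomial. The hull of such a set is generated by two convex slices and at most two corner points. Bernoulli's inequality controls the effect of the corners, and the remaining inequalities interpolate between the slices.

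## 1 Introduction

Global optimization solvers relax a factorable program one operation at a time, following McCormick [7]. His inequalities for $x_3=x_1x_2$ give the convex hull when only $x_1$ and $x_2$ are bounded [1]. When $x_3$ is bounded as well, the hull is in general no longer polyhedral.

Belotti et al. [4, 5] describe the bounded bilinear case with an infinite family of lifted tangent inequalities. Anstreicher et al. [2] start from that description and obtain second-order cone constraints by following the segments on which these inequalities are tight. Santana and Dey [11] give a lifted conic representation for any quadratic equation over a polytope. Belotti [3] allows real exponents, but replaces the bounds on the factors by a wedge.

For real exponents and bounds on all three variables, Nguyen et al. [8, 9] study the sets

$$
\begin{aligned}
S^{\ge}&=\{x\in X\mid x_1^{b_1}x_2^{b_2}\ge x_3\},\\
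S^{\le}&=\{x\in X\mid x_1x_2^{b_2}\le x_3\},\\
S^{=}&=\{x\in X\mid x_1x_2^{b_2}= x_3\},
\end{aligned}
$$

where $X=\prod_{i=1}^3[l_i,u_i]$, $0<l_i\le u_i$, and $b_1,b_2\ge1$. Their main result is a closed-form description of the three hulls in the original variables [8, Theorems 3.11 and 4.11, Corollaries 2.2 and 4.9]. For each of $S^\ge$ and $S^\le$, they compute a lifting function with five branches, determine where it is concave, and build its convex envelope case by case. The journal version [9] presents this as a general procedure based on differentiability and concavity of such functions. We are not aware of another proof at this level of generality.

We prove the same result without analyzing the concavity of any lifting function. There are three simplifications. First, $S^\ge$ and $S^\le$ are instances of a single set $T$, so one proof serves for both. Second, only two extreme points of $\operatorname{conv}(T)$ can lie outside its bottom and top slices, so validity need only be checked on these slices and at these points. Third, completeness follows by exhibiting, for each slope, one point of the hull that is either on a segment joining the slices or on one of two broken lines.

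Several ingredients are not new. The inequalities $(R_\alpha)$ below are the lifted inequalities of [4, 5, 8], and we project them by the one-variable minimization used in [8]. Excluding extreme points through coordinatewise convexity is a standard device; see [6, 13]. Nguyen et al. also remark, before their Lemmas 3.7 and 4.7, that a geometric argument should be available for those lemmas, although they give algebraic proofs. Our argument does not rely on any result of [8, 9].

In Section 2, we reduce the three sets to $T$. In Section 3, we derive $\operatorname{conv}(T)$. In Section 4, we recover the statements of [8] by substitution; there, a label such as (N20) denotes equation (20) of [8]. We conclude in Section 5.

## 2 Preliminary results

We use the following standard facts [10, Sections 11, 17 and 18]. The convex hull of a compact set $Z\subset\mathbb R^n$ is compact, and it is the intersection of the closed halfspaces containing $Z$. It is also the convex hull of its extreme points, all of which lie in $Z$.

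The next result is due to Tawarmalani and Richard [12]. We prove the compact case, which is all we need.

**Proposition 2.1.** *Let $f$ be continuous on a compact convex set $Z$. Let $Z^=$, $Z^\ge$ and $Z^\le$ be the subsets where $f=0$, $f\ge0$ and $f\le0$. Then $\operatorname{conv}(Z^=)=\operatorname{conv}(Z^\ge)\cap\operatorname{conv}(Z^\le)$.*

*Proof.* The inclusion $\subseteq$ is clear. If $\bar x\notin\operatorname{conv}(Z^=)$, some open halfspace $G$ contains $\bar x$ and misses $Z^=$. Since $f$ has no zero on the convex set $G\cap Z$, it has constant sign there. Hence $G$ misses $Z^\ge$ or $Z^\le$, and therefore also misses the convex hull of that set. $\square$

**Corollary 2.2.** *When $b_1=1$, $\operatorname{conv}(S^=)=\operatorname{conv}(S^\ge)\cap\operatorname{conv}(S^\le)$.* $\square$

Now let $Y=[m_1,M_1]\times[m_2,M_2]$, let $0<l\le u$, and define

$$
T=\{(y,t)\in Y\times[l,u]\mid t\le F(y)\},\qquad F(y)=|y_1|^{\gamma_1}y_2^{\gamma_2}. \tag{1}
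$$

We write $\gamma=\gamma_1+\gamma_2$ and assume that

- (C1) $\gamma_2\ge1$, and either $\gamma_1\ge1$ or $\gamma_1\le-\gamma_2$;
- (C2) $Y$ lies in the open quadrant $Q=\{y\mid \gamma_1y_1>0,\ y_2>0\}$.

Both of our inequality sets have this form:

- $S^\ge$ is $T$ with $(y_1,y_2,t)=(x_1,x_2,x_3)$ and $(\gamma_1,\gamma_2)=(b_1,b_2)$;
- $S^\le$ is $T$ with $(y_1,y_2,t)=(-x_2,x_3,x_1)$ and $(\gamma_1,\gamma_2)=(-b_2,1)$.

We record three observations about $F$ on $Q$.

**(O1)** $F$ is strictly increasing in each variable, because $\partial_jF=F\gamma_j/y_j>0$.

**(O2)** The level curve $F=t$ is the graph of $y_2=t^{1/\gamma_2}|y_1|^{-\gamma_1/\gamma_2}$. This function is convex, because the exponent of $|y_1|$ is negative or at least one. Its slope at $y$ is $-\sigma(y)$, where

$$\sigma(y)=\frac{\gamma_1y_2}{\gamma_2y_1}>0 .$$

**(O3)** If $y$ and $y'$ differ only in coordinate $j$, then

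$$
\frac{F(y')}{F(y)}\ \ge\ 1+\frac{\gamma_j}{\xi}\,(y_j'-y_j)\qquad\text{for both }\xi=y_j\text{ and }\xi=y_j'. \tag{2}
$$

Indeed, Bernoulli's inequality $r^\beta\ge1+\beta(r-1)$ holds for $r>0$ and $|\beta|\ge1$. Apply it with $(r,\beta)=(y_j'/y_j,\gamma_j)$ and with $(r,\beta)=(y_j/y_j',-\gamma_j)$.

Our last assumption is

- (C3) $F(m)\le l<u\le F(M)$.

It entails no loss of generality. Let $l'=\max\{l,F(m)\}$ and $u'=\min\{u,F(M)\}$. If $l'\ge u'$, then $T$ is empty, a box, or a single slice, and so is convex by (O2). Otherwise, replacing $[l,u]$ by $[l',u']$ gives a set $T'$ that satisfies (C3). If $l'=l$, then $T'=T$. If $l'>l$, then

$$\operatorname{conv}(T)=\operatorname{conv}(T')\cup(Y\times[l,l']).$$

This union is convex because any segment joining its two parts crosses $Y\times\{l'\}$, which lies in both. The same reduction appears in [8, Lemma 2.3].

## 3 Convex hull of $T$

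Throughout this section, (C1)–(C3) hold. We call $V^1=(M_1,m_2)$ and $V^2=(m_1,M_2)$ the *corners* of $Y$. We set $v_i=F(V^i)$, and say that $V^i$ is *active* if $l<v_i<u$.

For $t\in[l,u]$, let $\Gamma^i(t)$ be the unique point with $F=t$ on the broken line from $m$ through $V^i$ to $M$. The level curve $F=t$ meets $Y$ in an arc whose left end is $\Gamma^2(t)$ and whose right end is $\Gamma^1(t)$. We define

$$L^i=\Gamma^i(l),\qquad U^i=\Gamma^i(u),\qquad \sigma_L^i=\sigma(L^i),\qquad \sigma_U^i=\sigma(U^i).$$

By (O2), $\sigma_L^1\le\sigma_L^2$ and $\sigma_U^1\le\sigma_U^2$.

### 3.1 Linear description of $\operatorname{conv}(T)$

**Lemma 3.1.** *Every extreme point $(y,t)$ of $\operatorname{conv}(T)$ with $l<t<u$ equals $(V^i,v_i)$ for an active corner $V^i$.*

*Proof.* The point lies in $T$. We must have $t=F(y)$, as otherwise $(y,t\pm\epsilon)\in T$ for small $\epsilon>0$. Suppose that $m_j<y_j<M_j$ for some $j$. By (2) with $\xi=y_j$, changing $y_j$ by $\pm\epsilon$ and $t$ by $\pm\epsilon t\gamma_j/y_j$ gives two points of $T$, a contradiction. Hence $y$ is a vertex of $Y$. By (C3), it is neither $m$ nor $M$. $\square$

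For $\alpha\in[0,\infty)$, let $\lambda_\alpha(y)=\alpha y_1+y_2$, and let $\lambda_\infty(y)=y_1$. Define

$$
\phi_\alpha(t)=\min\{\lambda_\alpha(y)\mid y\in Y,\ F(y)\ge t\}. \tag{3}
$$

Moving $y$ toward $m$ does not increase $\lambda_\alpha$, so the minimum is attained on the arc $F=t$. For finite $\alpha$, the restriction of $\lambda_\alpha$ to this arc is a convex function of $y_1$ with derivative $\alpha-\sigma(y)$. This gives the first of two further observations; the second is immediate.

**(O4)** The minimum in (3) is attained at $\Gamma^1(t)$ if $\alpha\le\sigma(\Gamma^1(t))$, and at $\Gamma^2(t)$ if $\alpha\ge\sigma(\Gamma^2(t))$. In between, it is attained at the point of the arc where $\sigma=\alpha$. We call this minimizer the *contact point* at level $t$.

**(O5)** If $\lambda_\alpha(d)\ge0$ for two values of $\alpha\in[0,\infty]$, then $\lambda_\alpha(d)\ge0$ for all values between them.

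#### 3.1.1 Trivial inequalities for $\operatorname{conv}(T)$

Let $\Pi^i:[l,u]\to Y$ be the piecewise affine path with $\Pi^i(l)=L^i$ and $\Pi^i(u)=U^i$. If $V^i$ is active, the path has one breakpoint, $\Pi^i(v_i)=V^i$. Otherwise it has none. In both cases, $(\Pi^i(t),t)\in\operatorname{conv}(T)$. The *trivial* inequalities are

$$y_1\le M_1,\qquad y_2\le M_2,\qquad l\le t\le u, \tag{4}$$

$$y_2\ge\Pi^1_2(t),\qquad y_1\ge\Pi^2_1(t). \tag{5}$$

Each right-hand side in (5) is either affine, or constant and then increasing. It is therefore the maximum of its pieces, and (5) consists of at most four linear inequalities.

#### 3.1.2 Nontrivial inequalities for $\operatorname{conv}(T)$

Let $\theta=(t-l)/(u-l)$. Interpolating between the bottom and top slices gives the linear inequality

$$\lambda_\alpha(y)\ \ge\ (1-\theta)\,\phi_\alpha(l)+\theta\,\phi_\alpha(u). \tag{$R_\alpha$}$$

Only an active corner can make it invalid.

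If $V^i$ is active, the path $\Pi^i$ has one horizontal leg and one vertical leg. Let $D^i_1>0$ and $D^i_2>0$ be the difference quotients of $F$ between the ends of these two legs, respectively. The plane through $(L^i,l)$, $(V^i,v_i)$ and $(U^i,u)$ gives the *corner inequality*

$$t\ \le\ v_i+D^i\cdot(y-V^i). \tag{6}$$

Set $K_i=D^i_1/D^i_2$ when $V^i$ is active. Set $K_1=0$ when $V^1$ is inactive, and $K_2=\infty$ when $V^2$ is inactive.

**Lemma 3.2.**

1. *$K_1\le\min\{\sigma_L^1,\sigma_U^1\}$ and $K_2\ge\max\{\sigma_L^2,\sigma_U^2\}$. In particular, $K_1\le K_2$.*
2. *Inequality $(R_{K_i})$ reads $\lambda_{K_i}(y)\ge\lambda_{K_i}(\Pi^i(t))$. It is equivalent to (6) if $V^i$ is active, and it is part of (5) otherwise.*
3. *If $V^i$ is active, then $(V^i,v_i)$ satisfies $(R_\alpha)$ for all $\alpha\in[K_1,K_2]$.*

*Proof.* We treat $i=1$. The case $i=2$ follows by exchanging the coordinates, which replaces all slopes by their reciprocals. If $V^1$ is inactive, then $K_1=0$ and $\Pi^1$ is affine, so the claims follow from (O4). Assume that $V^1$ is active.

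Apply (2) with $y=V^1$, first for $y'=L^1$ and then for $y'=U^1$. Since $V^1=(U^1_1,L^1_2)$, we obtain

$$D^1_1\le\frac{v_1\gamma_1}{P_1}\quad\text{and}\quad D^1_2\ge\frac{v_1\gamma_2}{P_2}>0\qquad\text{for both }P=L^1\text{ and }P=U^1 .$$

Dividing gives $K_1\le\sigma(P)$, which is Part 1.

By the definition of $D^1$, inequality (6) is tight along $(\Pi^1(t),t)$. Hence $\lambda_{K_1}(\Pi^1(t))$ is affine in $t$. By Part 1 and (O4), it equals $\phi_{K_1}(t)$ at $t=l$ and $t=u$. This proves Part 2.

Finally, take $\theta$ at $t=v_1$ and let $d=V^1-(1-\theta)L^1-\theta U^1$. We have just seen that $\lambda_{K_1}(d)=0$, and clearly $d_1>0$. By (O5), for every $\alpha\ge K_1$,

$$\lambda_\alpha(V^1)\ \ge\ (1-\theta)\lambda_\alpha(L^1)+\theta\lambda_\alpha(U^1)\ \ge\ (1-\theta)\phi_\alpha(l)+\theta\phi_\alpha(u).\qquad\square$$

**Proposition 3.3.** *The set $\operatorname{conv}(T)$ is described by (4), (5), and $(R_\alpha)$ for $\alpha\in[K_1,K_2]$.*

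*Proof.* We check validity at the extreme points, using Lemma 3.1. Inequalities (4) are clear. On the slices $t=l$ and $t=u$, every $(R_\alpha)$ holds by (3), and (5) coincides with $(R_0)$ and $(R_\infty)$ by (O4). An active corner satisfies $(R_\alpha)$ by Lemma 3.2. It satisfies one inequality of (5) with equality, and the other because the relevant coordinate is at its upper bound.

Conversely, let $(\bar y,\bar t)$ satisfy the listed inequalities. We claim that, for each $\alpha\in[0,\infty]$, there is a point $y^\alpha$ with

$$(y^\alpha,\bar t)\in\operatorname{conv}(T)\qquad\text{and}\qquad\lambda_\alpha(\bar y)\ge\lambda_\alpha(y^\alpha).$$

For $\alpha\in[K_1,K_2]$, combine the contact points at levels $l$ and $u$ with weights $1-\theta$ and $\theta$. The required inequality is then $(R_\alpha)$. For $\alpha\le K_1$, take $y^\alpha=\Pi^1(\bar t)$. The inequality holds at $\alpha=0$ by (5), at $\alpha=K_1$ by Lemma 3.2, and in between by (O5). For $\alpha\ge K_2$, take $y^\alpha=\Pi^2(\bar t)$ in the same way.

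Now let $\mu\cdot y\ge\mu_0+\mu_3t$ be any inequality valid for $T$. If $\mu_j<0$ for some $j\in\{1,2\}$, replace the term $\mu_jy_j$ by the constant $\mu_jM_j$. The new inequality is valid, because raising $y_j$ to $M_j$ maps $T$ into itself. Together with (4), it implies the old one.

We may therefore assume that $\mu\cdot y$ is a nonnegative multiple of some $\lambda_\alpha(y)$. Then

$$\mu\cdot\bar y\ \ge\ \mu\cdot y^\alpha\ \ge\ \mu_0+\mu_3\bar t .$$

Thus $(\bar y,\bar t)$ satisfies every valid inequality, and so it lies in $\operatorname{conv}(T)$. $\square$

### 3.2 Nonlinear description of $\operatorname{conv}(T)$

It remains to eliminate $\alpha$. Suppose first that $\gamma\ne0$, and define

$$w=\frac{\gamma_1}{\gamma},\qquad c=\gamma\,\big(|\gamma_1|^{\gamma_1}\gamma_2^{\gamma_2}\big)^{-1/\gamma},\qquad e(\alpha)=\big(cw\,\alpha^{w-1},\ c(1-w)\,\alpha^{w}\big).$$

Substitution shows that $e(\alpha)\in Q$, $F(e(\alpha))=1$, $\sigma(e(\alpha))=\alpha$ and $\lambda_\alpha(e(\alpha))=c\alpha^w$. Also, $e_1$ is strictly decreasing, because $cw(w-1)=-c\gamma_1\gamma_2/\gamma^2<0$ under (C1).

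Since $F$ is homogeneous of degree $\gamma$, the contact point in the middle range of (O4) is $t^{1/\gamma}e(\alpha)$. There, $\phi_\alpha(t)=c\,t^{1/\gamma}\alpha^w$.

At each of the levels $l$ and $u$, (O4) gives three ranges for $\alpha$. Five of the nine combinations involve a middle range. Each of these five is an interval $[g,h]$, possibly empty, on which $(R_\alpha)$ reads

$$H(\alpha):=\alpha z_1+z_2-c\rho\,\alpha^w\ \ge\ 0. \tag{7}$$

Table 1 lists $g$, $h$, and the affine functions $z$ and $\rho$ of $(y,t)$. The five intervals have union

$$J=[\sigma_L^1,\sigma_L^2]\cup[\sigma_U^1,\sigma_U^2].$$

| Family | $z$ | $\rho$ | $g$ | $h$ |
|---|---|---|---|---|
| 1 | $y-(1-\theta)L^1$ | $\theta u^{1/\gamma}$ | $\sigma_U^1$ | $\min\{\sigma_L^1,\sigma_U^2\}$ |
| 2 | $y-\theta U^1$ | $(1-\theta)l^{1/\gamma}$ | $\sigma_L^1$ | $\min\{\sigma_U^1,\sigma_L^2\}$ |
| 3 | $y$ | $(1-\theta)l^{1/\gamma}+\theta u^{1/\gamma}$ | $\max\{\sigma_L^1,\sigma_U^1\}$ | $\min\{\sigma_L^2,\sigma_U^2\}$ |
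| 4 | $y-(1-\theta)L^2$ | $\theta u^{1/\gamma}$ | $\max\{\sigma_L^2,\sigma_U^1\}$ | $\sigma_U^2$ |
| 5 | $y-\theta U^2$ | $(1-\theta)l^{1/\gamma}$ | $\max\{\sigma_L^1,\sigma_U^2\}$ | $\sigma_L^2$ |

*Table 1: The five families.*

**Proposition 3.4.** *Let $\gamma\ne0$ and $l\le t\le u$. For a family with $g\le h$, inequality (7) holds for all $\alpha\in[g,h]$ if and only if*

$$H(g)\ge0\qquad\text{when }z_1\ge\rho e_1(g), \tag{8}$$

$$z_2>0\ \text{ and }\ F(z)\ge\rho^{\gamma}\qquad\text{when }\rho e_1(h)<z_1<\rho e_1(g), \tag{9}$$

$$H(h)\ge0\qquad\text{when }z_1\le\rho e_1(h). \tag{10}$$

*Proof.* As $\rho\ge0$, the derivative $H'(\alpha)=z_1-\rho e_1(\alpha)$ is nondecreasing. So $H$ is smallest at $g$ in case (8), and at $h$ in case (10). In case (9), $\rho>0$, and the minimizer $\alpha^*$ satisfies $z_1=\rho e_1(\alpha^*)$. Then

$$H(\alpha^*)=\lambda_{\alpha^*}\big(z-\rho e(\alpha^*)\big)=z_2-\rho e_2(\alpha^*).$$

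Since $F(\rho e(\alpha^*))=\rho^\gamma$, observation (O1) shows that this quantity is nonnegative exactly when $z_2>0$ and $F(z)\ge\rho^\gamma$. $\square$

The linear inequalities $H(g)\ge0$ and $H(h)\ge0$ may be imposed everywhere, and the sign condition in (9) is then automatic. As in [8], the nonlinear inequality is imposed only on its stated range.

**Theorem 3.5.** *Under (C1)–(C3), $\operatorname{conv}(T)$ is described by (4), (5), the inequality (6) for each active corner, and*

- *if $\gamma\ne0$, conditions (8)–(10) for each family of Table 1 with $g\le h$;*
- *if $\gamma=0$, the two linear inequalities $(R_\alpha)$ with $\alpha\in\{\sigma_L^1,\sigma_U^1\}$.*

*Proof.* If $\gamma=0$, then $\sigma$ is constant on level curves, so $J=\{\sigma_L^1,\sigma_U^1\}$. In both cases, Lemma 3.2 and Proposition 3.4 show that the listed conditions amount to (4), (5), and $(R_\alpha)$ for $\alpha\in J\cup\{K_1,K_2\}$. Lemma 3.2 also gives $J\subseteq[K_1,K_2]$.

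On the closure of each component of $[K_1,K_2]\setminus J$, both contact points stay fixed, by (O4). There, $(R_\alpha)$ reads $\lambda_\alpha(d)\ge0$ with $d$ independent of $\alpha$. By (O5), it follows from the inequalities at the two endpoints, which lie in $J\cup\{K_1,K_2\}$. Proposition 3.3 completes the proof. $\square$

## 4 Convex hulls of $S^\ge$ and $S^\le$

Section 2 and Theorem 3.5 give the three hulls for every box with positive bounds. We now write them out under the normalizations of [8], to confirm that they are the descriptions stated there.

Let $a_i=1/b_i$ and $B=b_1+b_2$. Assumptions (A1)–(A8) of [8], for $S^\ge$, are

$$l_1=l_2=1<u_2\le u_1,\qquad l_3<u_3,\qquad 1\le l_3\le u_i^{b_i}\le u_3\le u_1^{b_1}u_2^{b_2}\quad(i=1,2). \tag{11}$$

Assumptions (B1)–(B6) of [8], for $S^\le$, are

$$
\begin{gathered}
l_2=l_3=1<\min\{u_2,u_3\},\qquad l_1<u_1,\\
u_2^{-b_2}\le l_1\le\min\{1,u_2^{-b_2}u_3\},\qquad \max\{1,u_2^{-b_2}u_3\}\le u_1\le u_3 .
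\end{gathered}\tag{12}
$$

Each of (11) and (12) implies (C3) and $l\le v_i\le u$. The resulting data are given in Table 2.

| | $S^\ge$, with $y=(x_1,x_2)$, $t=x_3$ | $S^\le$, with $y=(-x_2,x_3)$, $t=x_1$ |
|---|---|---|
| $V^1;\ v_1$ | $(u_1,1);\ u_1^{b_1}$ | $(-1,1);\ 1$ |
| $V^2;\ v_2$ | $(1,u_2);\ u_2^{b_2}$ | $(-u_2,u_3);\ u_2^{-b_2}u_3$ |
| $L^1$ | $(l_3^{a_1},1)$ | $(-l_1^{-a_2},1)$ |
| $L^2$ | $(1,l_3^{a_2})$ | $(-u_2,l_1u_2^{b_2})$ |
| $U^1$ | $(u_1,u_3^{a_2}u_1^{-b_1a_2})$ | $(-1,u_1)$ |
| $U^2$ | $(u_3^{a_1}u_2^{-a_1b_2},u_2)$ | $(-u_3^{a_2}u_1^{-a_2},u_3)$ |
| $\sigma_L^1;\ \sigma_L^2$ | $b_1a_2l_3^{-a_1};\ b_1a_2l_3^{a_2}$ | $b_2l_1^{a_2};\ b_2l_1u_2^{b_2-1}$ |
| $\sigma_U^1;\ \sigma_U^2$ | $b_1a_2u_1^{-Ba_2}u_3^{a_2};\ b_1a_2u_2^{Ba_1}u_3^{-a_1}$ | $b_2u_1;\ b_2u_1^{a_2}u_3^{1-a_2}$ |

*Table 2: Data for the covering and packing sets.*

### 4.1 Convex hull of $S^\ge$

Here $w=b_1/B$ and $c=Bb_1^{-w}b_2^{w-1}$. For each family, let $(p,q,s)=(u_3-l_3)(z_1,z_2,c\rho)$.

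**Theorem 4.1** ([8, Theorem 3.11]). *Under (11), $\operatorname{conv}(S^\ge)$ is described by $x_1\le u_1$, $x_2\le u_2$, $l_3\le x_3\le u_3$, the inequalities*

$$
\begin{aligned}
&x_2\ge1&&(\text{if }l_3<v_1),\\
&x_1\ge1&&(\text{if }l_3<v_2),\\
&(u_3-v_1)(x_2-1)\ge(U^1_2-1)(x_3-v_1)&&(\text{if }v_1<u_3),\\
&(u_3-v_2)(x_1-1)\ge(U^2_1-1)(x_3-v_2)&&(\text{if }v_2<u_3),\\
&x_3\le v_1+\tfrac{v_1-l_3}{u_1-L^1_1}(x_1-u_1)+\tfrac{u_3-v_1}{U^1_2-1}(x_2-1)&&(\text{if }l_3<v_1<u_3),\\
&x_3\le v_2+\tfrac{u_3-v_2}{U^2_1-1}(x_1-1)+\tfrac{v_2-l_3}{u_2-L^2_2}(x_2-u_2)&&(\text{if }l_3<v_2<u_3),
\end{aligned}
$$

*and, for each family with $g\le h$,*

$$
\begin{aligned}
&gp+q\ge g^ws&&\text{when }p\ge wg^{w-1}s,\\
&q\ge0,\quad B(a_1p)^{w}(a_2q)^{1-w}\ge s&&\text{when }wh^{w-1}s<p<wg^{w-1}s,\\
&hp+q\ge h^ws&&\text{when }p\le wh^{w-1}s.
\end{aligned}
$$

*Proof.* Substitute Table 2 into Theorem 3.5, raising the inequality in (9) to the power $1/B$. $\square$

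The bounds and the first four displayed inequalities are (N5)–(N12). The next two are (N20) and (N21), after division by $D^1_1$ and $D^2_2$, respectively. When $u_3=v_i$, the constant $K_i$ is not defined in [8], and no corner inequality is needed.

Because $\sigma_U^1\le b_1a_2u_2/u_1\le\sigma_L^2$, family 2 has $h=\sigma_U^1$ and family 4 has $g=\sigma_L^2$. Families 1–5 are then (N28)–(N32), in this order, and the last three conditions are (N33)–(N35).

### 4.2 Convex hull of $S^\le$

Let $W=(u_3/u_1)^{a_2}$. When $b_2>1$, we have $w=b_2/(b_2-1)$ and $c=-b_2^{1-w}/w$. For each family, let $(p,q,s)=-(u_1-l_1)(z_1,z_2,c\rho)$.

**Theorem 4.2** ([8, Theorem 4.11 and Corollary 4.9]). *Assume (12). If $b_2>1$, then $\operatorname{conv}(S^\le)$ is described by $l_1\le x_1\le u_1$, $x_2\ge1$, $x_3\le u_3$, the inequalities*

$$
\begin{aligned}
&x_3\ge1&&(\text{if }l_1<1),\\
&x_3\ge x_1&&(\text{if }1<u_1),\\
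&x_2\le u_2&&(\text{if }l_1<v_2),\\
&(u_1-v_2)(u_2-x_2)\ge(u_2-W)(x_1-v_2)&&(\text{if }v_2<u_1),\\
&x_1+\tfrac{1-l_1}{l_1^{-a_2}-1}(x_2-1)\le x_3&&(\text{if }l_1<1<u_1),\\
&u_2^{b_2}x_1+\tfrac{u_1u_2^{b_2}-u_3}{u_2-W}(x_2-u_2)\le x_3&&(\text{if }l_1<v_2<u_1),
\end{aligned}
$$

*and, for each of families 2, 3 and 4 with $g\le h$,*

$$
\begin{aligned}
&gp+q\le g^ws&&\text{when }p\le wg^{w-1}s,\\
&q\le0,\quad p\le b_2^{a_2}(ws)^{1-a_2}(-q)^{a_2}&&\text{when }wg^{w-1}s<p<wh^{w-1}s,\\
&hp+q\le h^ws&&\text{when }p\ge wh^{w-1}s.
\end{aligned}
$$

*If $b_2=1$, then $\operatorname{conv}(S^\le)$ is described by $x\in X$ and*

$$x_1+l_1x_2\le l_1+x_3,\qquad u_2x_1+u_1x_2\le u_1u_2+x_3. \tag{13}$$

*Proof.* Substitute Table 2 into Theorem 3.5. Here $\sigma=b_2x_3/x_2$ is strictly increasing in $y_1$ and $y_2$. Hence $\sigma_L^i<\sigma_U^i$, and families 1 and 5 are empty. For $b_2>1$, the inequality in (9) reads $|z_1|\le z_2^{a_2}\rho^{1-a_2}$, and $|c|^{a_2-1}=b_2^{a_2}w^{1-a_2}$. This gives the stated form.

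For $b_2=1$, we have $\sigma_L^1=l_1$ and $\sigma_U^1=u_1$, and $(R_{l_1})$ and $(R_{u_1})$ are the inequalities (13). The corner inequalities repeat them. The inequality $x_3\ge x_1$ follows from the first of them and $x_2\ge1$. The fourth displayed inequality is a positive multiple of the second of them, with $x_3$ relaxed to $u_3$. $\square$

The bounds and the first four displayed inequalities are (N42)–(N49). The next two are (N59) and (N62). Families 2, 3 and 4 are (N73)–(N75), and the last three conditions are (N76)–(N78). We read the sign condition on $q$ as part of (N77), as does the proof of [8, Proposition 4.10].

The list in [8] has three further entries, which are valid and therefore redundant. Inequalities (N60) and (N61) are $(R_\alpha)$ at $\alpha=\sigma_L^2$ and $\alpha=\sigma_U^1$; their side conditions give $\sigma_L^2\le\sigma_U^1$, so the contact points are $L^2$ and $U^1$. The third entry is (N59) when $u_1=1$. It does not involve $u_1$, and it is valid for the larger set obtained with $u_1=u_3$.

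**Example 4.3.** Consider $S^\ge$ with $b=(1,2)$ and $X=[1,36]\times[1,5]\times[16,54]$, as in [8, Example 3.12]. Then

$$L^1=(16,1),\qquad L^2=(1,4),\qquad U^1=\big(36,\tfrac{\sqrt6}{2}\big),\qquad U^2=\big(\tfrac{54}{25},5\big).$$

Both corners are active, and they give

$$x_3\le x_1+\tfrac{36}{\sqrt6-2}(x_2-1),\qquad x_3\le25x_1+9x_2-45 .$$

(The version of the second inequality printed in that example omits the term $K_2$ of (N21).) Families 1, 3 and 5 are nonempty. With $\theta=(x_3-16)/38$, their nonlinear inequalities are

$$
\begin{aligned}
(x_1-16+16\theta)(x_2-1+\theta)^2&\ge54\theta^3&&\text{when }16+8\theta<x_1<16+20\theta,\\
x_1x_2^2&\ge2(2+\theta)^3&&\text{when }\tfrac{18}{25}(2+\theta)<x_1<16+8\theta,\\
\big(x_1-\tfrac{54}{25}\theta\big)(x_2-5\theta)^2&\ge16(1-\theta)^3&&\text{when }1+\tfrac{29}{25}\theta<x_1<\tfrac{18}{25}(2+\theta),
\end{aligned}
$$

where each squared factor is required to be positive.

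## 5 Conclusion

For boxes with positive bounds, the covering and packing hulls of Nguyen, Richard and Tawarmalani are two instances of Theorem 3.5, and their intersection gives the partitioning hull. The nonlinear inequalities come from segments joining the bottom and top slices, and each active corner contributes one plane. Bernoulli's inequality shows that these planes do not interfere with the curved part of the boundary.

The same theorem covers $x_1x_2^{b_2}\le x_3^{b_3}$ for $1\le b_3\le b_2$, by taking $(\gamma_1,\gamma_2)=(-b_2,b_3)$. Like [8], it does not cover $x_1^{b_1}x_2^{b_2}\le x_3$ when both exponents exceed one. In that case $\gamma_2=1/b_1<1$, so (O3) fails, and curves of extreme points can appear between the two slices.
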